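# HOW CLOSE CAN FLEXIBLE INNER-OUTER KRYLOV METHODS COME TO FULL GMRES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When flexible GMRES is preconditioned by $m$ steps of a Krylov subspace method, its $k$th iterate is drawn from a $k$-dimensional subspace of the Krylov subspace of dimension $mk$. Which subspace this is depends on the polynomials applied by the inner solver. We show that these small subspaces cover the large one. Hence, in exact arithmetic, for every nonsingular system whose Krylov subspaces reach dimension $mk$, there are inner polynomials (real if the system is real) with which $k$ flexible cycles return exactly the iterate of $mk$ steps of full GMRES. This is an existence result, proved by topological degree. If the inner length varies from cycle to cycle, the covering always holds over the complex numbers, and it holds over the reals if and only if the lengths satisfy a parity condition. We then consider deterministic inner solvers that know only the products with the matrix performed so far. For $m,k\ge2$ and general nonsymmetric matrices, such a solver can be guaranteed to match $m+k-1$ steps of full GMRES and no more. If the guarantee is required only on a given compact set of systems, and up to a given positive error, the exact answer is instead an explicit number within $m/2$ of $mk/(2-1/m)$.

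**Key words.** flexible Krylov methods, inner-outer iterations, GMRES, polynomial preconditioning, topological degree, lower bounds

**AMS subject classifications.** 65F10, 65F08, 55M25

## 1. Introduction.

We are concerned with the solution of a nonsingular linear system

$$Ax=b \tag{1.1}$$

by a flexible Krylov subspace method, such as FGMRES [10], in which each preconditioning step is carried out by another Krylov subspace method. Related nested schemes are studied in [1], [14]. At the $j$th outer step, or cycle, the inner solver receives a vector $w_j$ and returns

$$z_j=\varphi_j(A)w_j,\qquad \deg\varphi_j<m. \tag{1.2}$$

After $k$ cycles, which cost $mk$ products with $A$, the residual is minimized over $x_0+\mathcal R(Z_k)$, where $Z_k=[z_1,\dots,z_k]$ and $\mathcal R$ denotes the range.

Simoncini and Szyld [13] analyzed these methods as a class, leaving the inner solver unspecified. They showed that

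$$\mathcal R(Z_k)\subset\mathcal K_{mk}(A,r_0),\qquad r_0=b-Ax_0. \tag{1.3}$$

Thus no method of the class does better than full GMRES [11] with the same number of products. In this paper we ask how much is necessarily lost. Which vectors of the large space in (1.3) can be reached by some choice of the inner polynomials? And how many steps of full GMRES can the best inner solver match in $k$ cycles?

Two cases are settled in [13, Propositions 7.1 and 7.2]. With GMRES as the inner solver, nothing is lost if $k=1$, or if $m=1$ and the inner iteration does not stagnate. We know of no such result for $m,k\ge2$. Other analyses of FGMRES concern a different question, namely what follows from a given inner accuracy. A bound on the outer residual in terms of the inner one appears in [15], [5]. Güttel and Nyman [3] obtained the sharp bound under a fixed inner tolerance; see also [4]. They also point out that minimizing the inner residual need not be the best choice for the outer iteration. Experimental comparisons of FGMRES with polynomial preconditioned GMRES can be found in [6].

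One might expect a substantial loss. With a fixed polynomial $\varphi$, the reachable vectors are $\varphi(A)g(A\varphi(A))r_0$ with $\deg g<k$, and they depend on only $m+k-1$ parameters. With variable polynomials there are $mk$ parameters, but they enter nonlinearly through the outer orthogonalization.

After fixing notation in section 2, we show in section 3 that every vector of $\mathcal K_{mk}(A,r_0)$ is reachable, provided that this space has dimension $mk$. In particular, FGMRES with suitable inner polynomials reproduces full GMRES at any one prescribed cycle. The covering also holds when the outer orthogonalization is truncated. For variable inner lengths and real arithmetic a parity condition is needed, and in section 4 we prove that it is necessary for every matrix.

The polynomials of section 3 depend on products with $A$ that have not yet been computed when the polynomials are applied. In section 5 we determine what this foresight is worth. We call a deterministic inner solver *causal* if it uses only the products performed so far. Table 1.1 summarizes the results. The number $m+k-1$ also occurs in [13, Theorem 5.2], as a lower bound for the dimension of the sum of the inner spaces. Here it is a sharp statement about residuals.

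TABLE 1.1. *Number of full GMRES steps that $k$ cycles of length $m$ can be guaranteed to match, for $m,k\ge2$ and general systems with $\dim\mathcal K_{mk+1}(A,r_0)=mk+1$.*

| Choice of inner polynomials | Exact number of steps | $m=k=10$ |
|---|---|---|
| Unrestricted | $mk$ | 100 |
| Causal, on a compact set of systems, up to a given error $\varepsilon>0$ | $\max_{0\le j<k}\min\{m(j+1),\,mk-(m-1)j\}$ | 55 |
| Causal, on all systems | $m+k-1$ | 19 |

Section 6 contains two examples that can be checked by hand. All results are for exact arithmetic. They describe the limits of the class of methods, and we do not propose a new practical solver. The negative results of section 5 use nonsymmetric matrices.

## 2. General setup.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A\in\mathbb F^{n\times n}$ be nonsingular. We write $\mathcal K_N=\mathcal K_N(A,r_0)=\operatorname{span}\{r_0,\dots,A^{N-1}r_0\}$. The largest dimension of these spaces is the *grade* of $r_0$. The $N$th full GMRES iterate $x_N^G$ minimizes the Euclidean norm of the residual over $x_0+\mathcal K_N$, and its residual is $r_N^G$.

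Let $\mathcal P_d$ be the space of polynomials over $\mathbb F$ of degree at most $d$ in the variable $\lambda$, and let $\mathcal M_d\cong\mathbb F^d$ be the set of monic polynomials of degree $d$. We denote by $|f|$ the Euclidean norm of the coefficients of $f$.

Fix inner lengths $m_1,\dots,m_k\ge1$, put $p=m_1+\dots+m_k$, and assume that the grade of $r_0$ is at least $p$. Given nonzero inner polynomials $\varphi_j\in\mathcal P_{m_j-1}$, the flexible process is

$$w_1=r_0,\qquad z_j=\varphi_j(A)w_j,\qquad w_{j+1}=(I-\Pi_j)Az_j. \tag{2.1}$$

We omit the normalization of the $w_j$, which does not affect any subspace. Here $\Pi_j$ is the orthogonal projector onto $\operatorname{span}\{w_i:i\in I_j\}$. The index sets are fixed in advance and satisfy $I_j\subset I_{j-1}\cup\{j\}$, with $I_0=\emptyset$. By induction, the vectors $w_i$, $i\in I_j$, are mutually orthogonal.

FGMRES corresponds to $I_j=\{1,\dots,j\}$. Its iterate $x_k$ minimizes the residual norm over $x_0+\mathcal R(Z_k)$, and its residual is $r_k$. Smaller index sets give truncated methods; cf. [12], [13]. Our statements about $\mathcal R(Z_k)$ in sections 3 and 4 include the truncated methods. Statements about $x_k$ and $r_k$ always refer to FGMRES.

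The map $f\mapsto f(A)r_0$ identifies $\mathcal P_{p-1}$ with $\mathcal K_p$ and gives $\mathcal P_{p-1}$ an inner product. In these terms (2.1) is the case $\tau=1$ of

$$\omega_1=1,\qquad \zeta_j=\varphi_j\omega_j\quad(j\le k),\qquad \omega_{j+1}=(I-\tau\Pi_j)(\lambda\zeta_j)\quad(j<k), \tag{2.2}$$

where $\Pi_j$ now projects onto $\operatorname{span}\{\omega_i:i\in I_j\}$. The parameter $\tau\in[0,1]$ will be used to switch off the orthogonalization. We say that $\Phi=(\varphi_1,\dots,\varphi_k)$ *reaches* $f$ if $f\in\operatorname{span}\{\zeta_1,\dots,\zeta_k\}$. Unless otherwise stated, $\tau=1$.

LEMMA 2.1. *Let $d_0=0$ and $d_j=\sum_{i\le j}(1+\deg\varphi_i)$. The following hold for every $\tau\in[0,1]$.*

(i) *$\deg\omega_j=d_{j-1}$ and $\deg\zeta_j=d_j-1$. The leading coefficient of $\zeta_j$ is the product of those of $\varphi_1,\dots,\varphi_j$. In particular, the $\omega_j$ are linearly independent, and so are the $\zeta_j$.*

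(ii) *The $\zeta_j$ are smooth functions of $\Phi$, $\tau$, and the inner product. Multiplying the $\varphi_i$ by nonzero scalars only rescales the $\zeta_j$.*

(iii) *For $N\le p$, the $\zeta_j$ of degree less than $N$ depend on the inner product only through its restriction to $\mathcal P_{N-1}$. This restriction therefore decides whether $\Phi$ reaches a given $f\in\mathcal P_{N-1}$.*

*Proof.* The polynomial $\lambda\varphi_j\omega_j$ has higher degree than $\omega_1,\dots,\omega_j$, so subtracting a combination of these leaves its leading term unchanged. This gives (i) by induction. The orthogonal projector onto the span of independent vectors depends smoothly on them and on the inner product, and it is unchanged when they are rescaled. This gives (ii). The polynomials that are projected in the construction of $\zeta_j$ have degree at most $\deg\omega_j\le\deg\zeta_j$. Moreover, by (i), a combination of the $\zeta_j$ that lies in $\mathcal P_{N-1}$ involves only those of degree less than $N$. This gives (iii). ∎

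By (ii), we may always take $\Phi$ in the compact set

$$\mathbb S=\{\Phi:\ |\varphi_1|=\dots=|\varphi_k|=1\}.$$

We shall use repeatedly the following elementary fact. If $k$ convergent sequences of vectors have linearly independent limits, and a sequence of linear combinations of them converges, then the coefficients converge too. Together with Lemma 2.1, it gives the next statement.

LEMMA 2.2. *The set of $(\Phi,\tau,f)\in\mathbb S\times[0,1]\times\mathcal P_{p-1}$ such that $\Phi$ reaches $f$ with parameter $\tau$ is closed. Consequently, since $\mathbb S$ is compact, the union of the spaces $\mathcal R(Z_k)$ over all choices of $\Phi$ is closed.*

## 3. The outer subspaces cover the Krylov subspace.

Let $s_j=m_{j+1}+\dots+m_k$ be the number of products that remain after cycle $j$. In the real case we need the following condition:

$$\text{there is no } j<k \text{ for which } m_j \text{ is even and } s_j \text{ is odd.} \tag{3.1}$$

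It holds if all the $m_j$ have the same parity, and in particular if they are equal.

We study the maps

$$\Psi_\tau:\ \mathcal M_{m_1-1}\times\dots\times\mathcal M_{m_k-1}\times\mathbb F^{k-1}\to\mathcal M_{p-1},\qquad \Psi_\tau(\Phi,u)=\zeta_k+\sum_{j<k}u_j\zeta_j .$$

The domain and the target both have dimension $p-1$ over $\mathbb F$, and we regard them as real Euclidean spaces.

Recall that a continuous map is *proper* if preimages of compact sets are compact. A proper map between Euclidean spaces of the same dimension has an integer topological degree, with the following properties; see, e.g., [9]. The degree is invariant under proper homotopies, it is multiplicative under composition, and it is unchanged by taking the Cartesian product with an identity map. A map of nonzero degree is onto. If the map is smooth, then almost every point of the target is a regular value. The preimage of a regular value is finite, and the degree is the sum of the signs of the Jacobian determinant over that preimage.

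LEMMA 3.1. *The homotopy $(\tau,\Phi,u)\mapsto\Psi_\tau(\Phi,u)$, $0\le\tau\le1$, is proper.*

*Proof.* Suppose that $\Psi_{\tau_\ell}(\Phi^{(\ell)},u^{(\ell)})\to f\in\mathcal M_{p-1}$. We must find a convergent subsequence of the arguments. Passing to a subsequence, we may assume that $\tau_\ell\to\tau$ and $\varphi_j^{(\ell)}/|\varphi_j^{(\ell)}|\to\hat\varphi_j$ for each $j$. By Lemma 2.2, $(\hat\varphi_1,\dots,\hat\varphi_k)$ reaches $f$ with parameter $\tau$.

Since $\deg f=p-1$, Lemma 2.1(i) forces $\deg\hat\varphi_j=m_j-1$ for every $j$. The coefficient of $\lambda^{m_j-1}$ in $\hat\varphi_j$ is $\lim_\ell 1/|\varphi_j^{(\ell)}|$, so this limit is nonzero. Hence $\Phi^{(\ell)}$ converges. The corresponding $\zeta_j$ converge to independent polynomials, and so $u^{(\ell)}$ converges as well. ∎

For $\tau=0$ we have $\zeta_j=\lambda^{j-1}\varphi_1\cdots\varphi_j$. Thus $\Psi_0$ is evaluated by a Horner scheme:

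$$f_k=\varphi_k,\qquad f_j=\varphi_j\cdot(u_j+\lambda f_{j+1})\quad(j=k-1,\dots,1),\qquad \Psi_0(\Phi,u)=f_1. \tag{3.2}$$

The two factors of $f_j$ are monic, of degrees $m_j-1$ and $s_j$. We therefore need the degree of polynomial multiplication. This is an elementary consequence of the classical relation between multiplication and the resultant, and we include the proof for completeness.

LEMMA 3.2. *The map $\mathcal M_a\times\mathcal M_c\to\mathcal M_{a+c}$, $(g,h)\mapsto gh$, is proper. Over $\mathbb C$ its degree is $\binom{a+c}{a}$. Over $\mathbb R$, if $ac$ is even, its degree is $\pm\binom{\lfloor (a+c)/2\rfloor}{\lfloor a/2\rfloor}$.*

*Proof.* A bound on the coefficients of $gh$ bounds its roots, and hence the coefficients of $g$ and $h$. So the map is proper. Its differential is the Sylvester map $(\dot g,\dot h)\mapsto h\dot g+g\dot h$. Up to a sign depending only on $a$ and $c$, the determinant of this map is the resultant $\prod_{g(\alpha)=0}h(\alpha)$.

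Over $\mathbb C$, a polynomial with simple roots has $\binom{a+c}{a}$ preimages. At each of them the real Jacobian determinant is the squared modulus of the resultant, which is positive.

Over $\mathbb R$ we may assume by symmetry that $a$ is even. Take a polynomial with simple roots, at most one of which is real. Its monic real divisors $g$ of degree $a$ are obtained by choosing $a/2$ of its $\lfloor(a+c)/2\rfloor$ conjugate pairs of roots. For each choice the resultant is a product of terms $|h(\alpha)|^2>0$. Thus all preimages count with the same sign. ∎

We can now prove the covering theorem.

THEOREM 3.3. *Let the grade of $r_0$ be at least $p$. Let $\mathbb F=\mathbb C$, or let $\mathbb F=\mathbb R$ and assume* (3.1). *Then for every $z\in\mathcal K_p$ there are nonzero polynomials $\varphi_j\in\mathcal P_{m_j-1}$ such that $z\in\mathcal R(Z_k)$.*

*For almost every $z$, the number of such choices, up to scaling of the $\varphi_j$, is finite and at least $\nu_{\mathbb F}$, where*

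$$\nu_{\mathbb C}=\prod_{j<k}\binom{m_j-1+s_j}{m_j-1},\qquad \nu_{\mathbb R}=\prod_{j<k}\binom{\lfloor (m_j-1+s_j)/2\rfloor}{\lfloor (m_j-1)/2\rfloor}.$$

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. The map $(u_j,f_{j+1})\mapsto u_j+\lambda f_{j+1}$ is an affine bijection from $\mathbb F\times\mathcal M_{s_j-1}$ onto $\mathcal M_{s_j}$. By (3.2), $\Psi_0$ is therefore a composition of affine bijections and of $k-1$ maps, each of which is the Cartesian product of an identity with the multiplication map on $\mathcal M_{m_j-1}\times\mathcal M_{s_j}$.

Condition (3.1) says that every $(m_j-1)s_j$ is even. By Lemma 3.2, $\Psi_0$ has degree $\pm\nu_{\mathbb F}\ne0$. By Lemma 3.1, $\Psi_1$ has the same degree, so it is onto. Hence every polynomial of exact degree $p-1$ is reached. Such polynomials are dense in $\mathcal P_{p-1}$, and Lemma 2.2 shows that all of $\mathcal P_{p-1}$ is reached.

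The choices of $\Phi$ that reach a given $f\in\mathcal M_{p-1}$ have all their degrees maximal. Up to scaling, they correspond bijectively to the points of $\Psi_1^{-1}(f)$. At a regular value there are finitely many of these, and at least $\nu_{\mathbb F}$. ∎

COROLLARY 3.4. *Let $\mathbb F=\mathbb R$ or $\mathbb C$, let $m\ge1$, and let $d$ be the grade of $r_0\neq0$.*

(i) *For each $k$ with $mk\le d$ there are inner polynomials in $\mathcal P_{m-1}$ for which $x_k=x^G_{mk}$.*

(ii) *There are inner polynomials in $\mathcal P_{m-1}$ with which FGMRES solves* (1.1) *in $\lceil d/m\rceil$ cycles. No such polynomials solve it in fewer cycles.*

*Proof.* For (i), apply Theorem 3.3 with $m_j=m$ and $z=x^G_{mk}-x_0$. The unique minimizer of the residual norm over $x_0+\mathcal K_{mk}$ then lies in the subset $x_0+\mathcal R(Z_k)$, so it equals $x_k$.

For (ii), write $d=(k-1)m+t$ with $1\le t\le m$. Take the inner lengths

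$$(t,m,\dots,m)\ \text{ if $m$ is even},\qquad (m,\dots,m,t)\ \text{ if $m$ is odd}. \tag{3.3}$$

They satisfy (3.1), and Theorem 3.3 applies to $z=A^{-1}r_0\in\mathcal K_d$. With fewer cycles the search space lies in $\mathcal K_{d-1}$, which does not contain $A^{-1}r_0$. ∎

We add three comments. First, for constant inner length the complex count is $\nu_{\mathbb C}=(mk)!/(k!\,(m!)^k)$. It equals one exactly when $m=1$ or $k=1$, which are the two cases treated in [13].

Second, it is well known that a GMRES polynomial can be applied in factored form by a Richardson iteration; see, e.g., [7]. Factorization is also what lies behind the case $\tau=0$. It does not apply to (2.1), because the vector passed to the next cycle is dictated by the orthogonalization. Lemma 3.1 is what bridges this gap.

Third, the result depends on starting the inner solver from $w_j$. Consider a minimal residual method that starts it from the current residual, as GMRESR [14] does when no safeguarding step is taken. If full GMRES makes no progress in its first $m$ steps, then such a method never leaves $x_0$, whatever polynomials of degree less than $m$ it uses.

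## 4. Necessity of the parity condition.

If (3.1) fails, one of the multiplications in (3.2) has two real factors of odd degree, and its product must have a real root. This does not yet exhibit an unreachable polynomial, since the earlier factorizations in (3.2) can be chosen in many ways. We need a class of polynomials that is stable under all of these choices.

For $Q>1$, let $\mathcal C(Q)$ consist of the polynomials

$$\lambda^e\prod_{i=1}^{r}(\lambda^2+c_i),\qquad e\in\{0,1\},\quad r\ge0,\quad c_i>0,\quad c_{i+1}\ge Qc_i .$$

Every monic real divisor of a member of $\mathcal C(Q)$ is again a member. Members of even degree have no real roots.

LEMMA 4.1. *If $Q\ge16$ and $g\in\mathcal C(Q)$ is not constant, then $(g-g(0))/\lambda\in\mathcal C(Q/4)$.*

*Proof.* This is clear if $e=1$. If $e=0$, write $g(\lambda)=E(\lambda^2)$. Then $(g-g(0))/\lambda=\lambda\tilde E(\lambda^2)$, where $\tilde E(y)=(E(y)-E(0))/y$ is monic of degree $r-1$.

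Fix $i$ with $2\le i\le r$, and evaluate

$$E(y)/E(0)=\prod_{l=1}^r(1+y/c_l)$$

at $y=-2c_i$ and at $y=-c_i/2$. At both points the factors with $l<i$ are at most $-7$, and there is at least one such factor. The factors with $l>i$ are positive, with product at least $1-2/(Q-1)\ge13/15$. The factor with $l=i$ equals $-1$ at the first point and $1/2$ at the second.

The two values thus have opposite signs and moduli larger than one. Hence $\tilde E$ has a root $-\tilde c_i$ with $c_i/2<\tilde c_i<2c_i$. These $r-1$ roots are distinct, so they are all the roots of $\tilde E$, and $\tilde c_{i+1}/\tilde c_i>Q/4$. ∎

THEOREM 4.2. *Let $\mathbb F=\mathbb R$ and suppose that* (3.1) *fails. Then for every $A$ and every $r_0$ of grade at least $p$, there is a nonempty open subset of $\mathcal K_p$ that meets no space $\mathcal R(Z_k)$ generated by real inner polynomials.*

*Proof.* Fix $f\in\mathcal C(4^{k+1})$ of degree $p-1$. We first show that $f$ is not in the range of $\Psi_0$. Suppose that $f=f_1$ in (3.2). Each $u_j+\lambda f_{j+1}$ is a nonconstant monic real divisor of $f_j$. Lemma 4.1 and induction give $f_j\in\mathcal C(4^{k+2-j})$ for all $j$. Now let $j$ violate (3.1). Then $f_j$ has even degree $m_j-1+s_j$, so it has no real root. But its factor $\varphi_j$ has odd degree, a contradiction.

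We claim next that $f(\delta A)r_0$ is not reachable when $\delta>0$ is small enough. The process (2.1) for $\delta A$ with polynomials $\varphi_j(\lambda)$ generates the same spaces as the process for $A$ with polynomials $\varphi_j(\delta\lambda)$. So if the claim were false, there would be a sequence $\delta\to0$ and tuples $\Phi\in\mathbb S$, depending on $\delta$, that reach $f$ for the inner product of $(\delta A,r_0)$.

For these tuples $\|\delta A\,\varphi_j(\delta A)\|\le C\delta$, with $C$ independent of $\delta\le1$. Once $C\delta\le1$, the norms $\|w_j\|$ are nonincreasing. Since the retained vectors are mutually orthogonal, we have

$$\omega_{j+1}=\lambda\varphi_j\omega_j-\sum_{i\in I_j}t_{ij}\omega_i,\qquad |t_{ij}|\le\frac{\|\delta A\,\varphi_j(\delta A)w_j\|}{\|w_i\|}\le C\delta .$$

Along a subsequence, $\Phi$ converges to some $\hat\Phi\in\mathbb S$. Then $\zeta_j\to\lambda^{j-1}\hat\varphi_1\cdots\hat\varphi_j$ for each $j$. These limits are independent, so $f$ lies in their span. Since $\deg f=p-1$, each $\hat\varphi_j$ has degree $m_j-1$. After rescaling the $\hat\varphi_j$ to be monic, we find that $f$ is in the range of $\Psi_0$. This contradiction proves the claim.

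The unreachable vectors form an open set by Lemma 2.2. ∎

Thus, under the assumption on the grade, whether the real outer subspaces cover $\mathcal K_p$ depends only on the parities of the inner lengths. It does not depend on $A$, on $r_0$, or on the truncation.

## 5. Causal inner solvers.

In this section the outer method is FGMRES, all inner lengths equal $m$, and $m,k\ge2$. A pair $(A,r_0)$ is *admissible* if $A$ is nonsingular and the grade of $r_0$ exceeds $mk$. The order $n>mk$ is fixed.

As in [13], let $\mathcal B_j$ collect the bases of the first $j$ inner spaces, so that

$$\mathcal R(\mathcal B_j)=\mathcal K_m(A,w_1)+\dots+\mathcal K_m(A,w_j).$$

The polynomials $\lambda^l\omega_i$ with $l<m$ and $i\le j$ have exactly the degrees $0,\dots,d_{j-1}+m-1$. Hence

$$\mathcal R(\mathcal B_j)=\mathcal K_{d_{j-1}+m}\subset\mathcal K_{mj}. \tag{5.1}$$

The products performed in the first $j$ cycles reveal the restriction of $A$ to this space.

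A *causal rule* assigns nonzero polynomials $\varphi_1,\dots,\varphi_k\in\mathcal P_{m-1}$ to each admissible system, in such a way that $\varphi_j$ is determined by $r_0$, by $\varphi_1,\dots,\varphi_{j-1}$, and by the restriction of $A$ to $\mathcal R(\mathcal B_j)$. The rule may know $k$, and we place no limit on its storage or arithmetic.

Inner GMRES, inner FOM, and prescribed polynomials are causal. Solvers that use products with $A^*$ are not covered. If a solver fails or returns $z_j=0$, we let it continue with constant polynomials, which cannot increase the residual.

The negative results below are adversary arguments in the tradition of [8]. The matrices are defined by their action on a Krylov basis, as in [2] and [3, Theorem 4.2]. The point specific to flexible methods is that fixing a single nonconstant inner polynomial destroys the covering property.

LEMMA 5.1. *Let $j\le k$ and $j\le N\le mk$. Fix an admissible system and polynomials $\varphi_1,\dots,\varphi_j$ that are not all constant. The set of $f\in\mathcal M_{N-1}$ that are reached for some choice of $\varphi_{j+1},\dots,\varphi_k$ has measure zero.*

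*Proof.* Take all inner polynomials monic. If $f$ is reached, then $d_i=N$ for some $i$, and $f=\zeta_i+\sum_{l<i}u_l\zeta_l$. There are finitely many possibilities for $i$ and for the degrees of the inner polynomials. Fix one of them.

If $i<j$, then $f$ depends on $i-1\le N-2$ free parameters. If $i\ge j$, the number of free parameters is

$$i-1+\sum_{l=j+1}^{i}\deg\varphi_l=N-1-\sum_{l=1}^{j}\deg\varphi_l\le N-2 .$$

In both cases $f$ is a smooth function of the parameters. Its values therefore form a null set in $\mathcal M_{N-1}\cong\mathbb F^{N-1}$. ∎

The next lemma turns an unreachable polynomial into a system on which the flexible method gains almost nothing beyond step $N-1$ of full GMRES.

LEMMA 5.2. *Let $(A,r_0)$ be admissible, let $2\le N\le mk$, and let $0<\varepsilon<1$. Let $\mathcal S\subset\mathbb S$ be compact, and suppose that no $\Phi\in\mathcal S$ reaches a certain $f\in\mathcal M_{N-1}$. Then there is an admissible system $(\tilde A,r_0)$, with $\tilde A=A$ on $\mathcal K_{N-1}$, whose residuals satisfy*

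$$\|\tilde r_N^G\|\le\varepsilon,\qquad \|\tilde r_k\|\ge(1-\varepsilon)\|r^G_{N-1}\|\quad\text{for all }\Phi\in\mathcal S .$$

*Proof.* Put $D=mk$ and $\rho=\|r^G_{N-1}\|>0$. For $0\le\eta\le1$, each $F\in\mathcal P_D$ can be written uniquely as

$$F=g+a(\lambda f+\eta)+\sum_{i=N+1}^Dc_i\lambda^i,\qquad g\in\mathcal P_{N-1}.$$

Here $a$ is the coefficient of $\lambda^N$ in $F$. Define

$$\|F\|_\eta^2=\|g(A)r_0\|^2+\eta^4|a|^2+\sum_{i=N+1}^D|c_i|^2 . \tag{5.2}$$

This form is continuous in $\eta$, and it agrees with the original one on $\mathcal P_{N-1}$. It is positive definite for $\eta>0$. For $\eta=0$ it is semidefinite, with null space spanned by $\lambda f$.

Run (2.2) with this form, with $\tau=1$ and $\Phi\in\mathcal S$. Put

$$U_j=\operatorname{span}\{1,\lambda\zeta_1,\dots,\lambda\zeta_j\},$$

so that $\Pi_j$ projects onto $U_{j-1}$. We check that the process is well defined even for $\eta=0$. Suppose that $\zeta_1,\dots,\zeta_j$ have been constructed. If $\lambda f\in U_j$, then $f$ is a combination of those $\zeta_i$ that have degree less than $N$. As in Lemma 2.1(iii), these are the same as for $(A,r_0)$, which contradicts the hypothesis. So the form is definite on $U_j$, and the construction continues.

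It follows that the basis $1,\lambda\zeta_1,\dots,\lambda\zeta_k$ of $U_k$ is continuous on the compact set $\mathcal S\times[0,1]$, and that the form is definite on $U_k$ throughout this set. Hence there is a $c>0$ such that

$$\|F\|_\eta\ge c\,|F|\qquad\text{for all }\Phi\in\mathcal S,\ \eta\in[0,1],\ F\in U_k .$$

Let $F\in U_k$ satisfy $F(0)=1$. By the definition of $\rho$, we have $|g(0)|\le\|g(A)r_0\|/\rho$. Therefore

$$1=|g(0)+a\eta|\le\Big(\frac1\rho+\frac\eta c\Big)\|F\|_\eta . \tag{5.3}$$

On the other hand, for $\eta>0$ the polynomial $(\lambda f+\eta)/\eta$ has degree $N$, value $1$ at zero, and norm $\eta$. Fix $0<\eta\le\varepsilon$ so small that $(1/\rho+\eta/c)^{-1}\ge(1-\varepsilon)\rho$.

It remains to realize (5.2) by a matrix. Since $n>D$, the isometry $g\mapsto g(A)r_0$ on $\mathcal P_{N-1}$ extends to a linear isometry of $(\mathcal P_D,\|\cdot\|_\eta)$ into $\mathbb F^n$. Let $y_i$ be the image of $\lambda^i$. Define $\tilde Ay_i=y_{i+1}$ for $i<D$ and $\tilde Ay_D=y_0$, and let $\tilde A$ be the identity on the orthogonal complement of these vectors.

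Then $(\tilde A,r_0)$ is admissible, $\tilde A=A$ on $\mathcal K_{N-1}$, and $\|F(\tilde A)r_0\|=\|F\|_\eta$ on $\mathcal P_D$. In particular, $\|\tilde r^G_N\|\le\eta$. The FGMRES residual polynomial lies in $U_k$ and equals $1$ at zero, so (5.3) gives the second inequality. ∎

We first consider guarantees that are to hold for all systems.

THEOREM 5.3. *Let $m,k\ge2$.*

(i) *There is a causal rule with $x_k=x^G_{m+k-1}$ for every admissible system.*

(ii) *Let a causal rule, an admissible system $(A,r_0)$, and $0<\varepsilon<1$ be given. There is an admissible system $(\tilde A,r_0)$, with the same first $m+k-1$ full GMRES residuals, on which*

$$\|\tilde r^G_{m+k}\|\le\varepsilon,\qquad\text{while the rule gives}\qquad \|\tilde r_k\|\ge(1-\varepsilon)\|r^G_{m+k-1}\| .$$

*In particular, there is no causal rule and constant $C$ such that $\|r_k\|\le C\|r^G_{m+k}\|$ for all admissible systems.*

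*Proof.* For (i), take $\varphi_1=\dots=\varphi_{k-1}=1$. By (5.1), in cycle $k$ the rule knows $A$ on $\mathcal K_{m+k-1}$, and hence it knows $x^G_{m+k-1}-x_0$. Theorem 3.3 with the lengths $(1,\dots,1,m)$ provides a suitable $\varphi_k$, which can be selected from the known data.

For (ii), put $N=m+k\le mk$. Let $j$ be the first cycle in which the rule chooses a nonconstant polynomial for $(A,r_0)$, and let $j=k$ if there is none. By (5.1), $\mathcal R(\mathcal B_j)=\mathcal K_{m+j-1}\subset\mathcal K_{N-1}$. So the rule chooses the same $\varphi_1,\dots,\varphi_j$ for every admissible $(\tilde A,r_0)$ with $\tilde A=A$ on $\mathcal K_{N-1}$.

Let $\mathcal S\subset\mathbb S$ consist of all tuples that begin with these polynomials, normalized. Some $f\in\mathcal M_{N-1}$ is reached by no member of $\mathcal S$. If $\varphi_j$ is nonconstant, this follows from Lemma 5.1. Otherwise $\deg\zeta_k=k-1<N-1$, and any $f$ will do. Now apply Lemma 5.2. ∎

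*Remark* 5.4. If the first nonconstant polynomial occurs in cycle $j$, the same proof works with $N=m+j$, and it covers all continuations, causal or not. Thus there is a system consistent with everything seen up to cycle $j$ that full GMRES almost solves at step $m+j$, but on which no choice of the remaining $k-j$ polynomials improves appreciably on step $m+j-1$.

The matrix in Theorem 5.3(ii) is chosen after the rule, and it may be very ill conditioned. If a compact set of systems is specified first, a causal rule can do much better. Define

$$N_*=\max_{0\le j<k}\ \min\{m(j+1),\ mk-(m-1)j\}. \tag{5.4}$$

Then $m+k-1\le N_*<mk$. Let $j_*=\lfloor N_*/m\rfloor$. We have $1\le j_*<k$ and $m(j_*+1)>N_*$, so (5.4) implies

$$mj_*\le N_*,\qquad mk-(m-1)j_*\le N_* . \tag{5.5}$$

Adding $m-1$ times the first inequality to $m$ times the second gives $(2m-1)N_*\ge m^2k$. The same combination of the two terms in (5.4) gives $(2m-1)N_*\le m^2k+m(m-1)$. Hence

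$$0\le N_*-\frac{mk}{2-1/m}<\frac m2 .$$

THEOREM 5.5. *Let $m,k\ge2$ and $0<\varepsilon<1$.*

(i) *For every compact set $\mathcal A$ of admissible systems there is a causal rule with $\|r_k\|\le\|r^G_{N_*}\|+\varepsilon$ on $\mathcal A$.*

(ii) *There is a finite set of admissible systems, all with $\|r_0\|=1$ and $\|r^G_{N_*+1}\|\le\varepsilon$, such that every causal rule has $\|r_k\|\ge1-\varepsilon$ on at least one of them.*

(iii) *There are a $\gamma>0$ and a finite set of admissible systems, all with $\|r_0\|=1$ and $\|A\|\,\|A^{-1}\|\le1+\varepsilon$, such that every causal rule has $\|r_k\|\ge\|r^G_{N_*+1}\|+\gamma$ on at least one of them.*

*Proof.* (i) Let $j$ attain the maximum in (5.4). In the first $j$ cycles the rule takes

$$\varphi_1=\dots=\varphi_j=1+\delta\lambda^{m-1},$$

where $0<\delta\le1$ will be chosen below. By (5.1), in cycle $j+1$ it knows $A$ on $\mathcal K_{m(j+1)}\supset\mathcal K_{N_*}$. It therefore knows the inner product on $\mathcal P_{N_*}$ and the polynomial that represents $x^G_{N_*}-x_0$.

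Since $1\le N_*-j\le m(k-j)$, we can split $N_*-j$ into at most $k-j$ lengths as in (3.3). Preceded by $j$ ones, these lengths sum to $N_*$ and satisfy (3.1). By Theorem 3.3 there are polynomials $\varphi_{j+1},\varphi_{j+2},\dots$ of unit coefficient norm that would produce $x^G_{N_*}$ if the first $j$ polynomials were equal to $1$. The set of such choices depends only on the known data. The rule selects one of them, and it uses the constant $1$ in any remaining cycles.

Now regard $\|r_k\|$ as a function of the independent variables $(A,r_0)\in\mathcal A$, $\delta\in[0,1]$, and $\varphi_{j+1},\dots,\varphi_k$ of unit norm. By Lemma 2.1, $AZ_k$ is continuous and has full column rank on this compact set. So $\|r_k\|$ is uniformly continuous there. At $\delta=0$, with the selected polynomials, it is at most $\|r^G_{N_*}\|$. A sufficiently small $\delta>0$, depending only on $\mathcal A$, $\varepsilon$, $m$, and $k$, gives (i).

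(ii) Put $N=N_*+1$ and $D=mk$. Let $e_0,\dots,e_{n-1}$ be the coordinate vectors, and take $r_0=e_0$. Let $A_0$ shift $e_0,\dots,e_D$ cyclically forward and fix the other coordinate vectors. For this system $\|r^G_{N-1}\|=1$. By (5.1) and the first inequality in (5.5), a causal rule chooses the same initial polynomials $\Phi'=(\varphi_1,\dots,\varphi_{j_*})$ for all admissible systems $(A,e_0)$ with $A=A_0$ on $\mathcal K_{N-1}$.

For every normalized $\Phi'$ there is an $f\in\mathcal M_{N-1}$, as close to $\lambda^{N-1}$ as we wish, that no continuation of $\Phi'$ reaches for $(A_0,e_0)$. If $\Phi'$ contains a nonconstant polynomial, this follows from Lemma 5.1. Otherwise the second inequality in (5.5) gives $d_k\le j_*+m(k-j_*)<N$, and no polynomial of degree $N-1$ is reached.

By Lemma 2.2 and the compactness of the set of continuations, the same $f$ serves for all initial polynomials in a compact neighborhood of $\Phi'$. Finitely many such neighborhoods cover the set of normalized $\Phi'$. For each of them, let $\mathcal S$ be the set of tuples in $\mathbb S$ that begin in that neighborhood, and apply Lemma 5.2 to $\mathcal S$ and the corresponding $f$.

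This yields finitely many systems. A given causal rule starts with the same $\Phi'$ on all of them. It has $\|r_k\|\ge1-\varepsilon$ on any system whose neighborhood contains $\Phi'$.

(iii) We use the same finite collection of pairs $(\mathcal S,f)$ but different matrices. For $f=\lambda^{N-1}+\sum_{i=0}^{N-2}a_i\lambda^i$, let $A_f$ agree with $A_0$ on all coordinate vectors except

$$A_fe_{N-1}=\frac{e_0+e_N}{\sqrt2}-\sum_{i=0}^{N-2}a_ie_{i+1},\qquad A_fe_D=\frac{e_0-e_N}{\sqrt2}.$$

This matrix is orthogonal when $f=\lambda^{N-1}$. If all the polynomials $f$ were chosen close enough to $\lambda^{N-1}$, the matrices $A_f$ are therefore nonsingular, with condition number at most $1+\varepsilon$. The leading block of order $D+1$ is an unreduced Hessenberg matrix, so $(A_f,e_0)$ is admissible. Also $A_f=A_0$ on $\mathcal K_{N-1}$.

The space $A_f\mathcal K_D$ is spanned by $e_0+e_N$ and the vectors $e_i$ with $1\le i\le D$, $i\ne N$. The orthogonal projection of $e_0$ onto it is

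$$(e_0+e_N)/2=A_f\,f(A_f)e_0/\sqrt2 .$$

Thus $x^G_N=x^G_D=x_0+f(A_f)e_0/\sqrt2$, and this is the only minimizer over $x_0+\mathcal K_D$. By Lemma 2.1(iii), no $\Phi\in\mathcal S$ reaches $f$ for this system. Hence $\|r_k\|-\|r_N^G\|$ is a positive continuous function on the compact set $\mathcal S$. Let $\gamma$ be the least of the finitely many minima of these functions. The conclusion follows as in (ii). ∎

The two terms in (5.4) have a simple meaning. With $j$ nearly constant polynomials the rule learns $m(j+1)$ steps of the Arnoldi process while advancing, in effect, only $j$ steps. It then advances $m$ steps in each of the remaining $k-j$ cycles. Parts (ii) and (iii) show that no causal rule can combine learning and advancing more efficiently, even if it knows the finite set of systems in advance. The rule in part (i) may need all the inner bases and a very small $\delta$. Its purpose is to show that the bound is sharp.

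## 6. Two examples.

*Example* 6.1. Let $m=k=2$, $A=\operatorname{diag}(1,2,3,4)$, and

$$r_0=(\sqrt\theta,\ \sqrt{1-\theta},\ \sqrt{1-\theta},\ \sqrt\theta)^T,\qquad 0<\theta<1 .$$

We determine all inner polynomials that solve the system in two cycles. Both must have degree one. In the variable $y=\lambda-5/2$, the characteristic polynomial of $A$ is $\chi=y^4-\frac52y^2+\frac9{16}$. The choice $\varphi_1=\lambda-5+\sigma$ gives

$$\omega_2=y^2+\sigma y-(\tfrac14+2\theta).$$

The system can be solved in the second cycle exactly when $\chi\in\operatorname{span}\{1,\omega_2,\lambda\varphi_2\omega_2\}$ for some $\varphi_2$. This happens exactly when the remainder of $\chi$ modulo $\omega_2$ is constant. The coefficient of $y$ in that remainder is $\sigma(2-4\theta-\sigma^2)$. Up to scaling, the solutions are therefore

$$\varphi_1=\lambda-5+\sigma,\qquad \varphi_2=\lambda-5-\sigma,\qquad \sigma\in\{0,\ \pm\sqrt{2-4\theta}\}.$$

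For $\theta\ne1/2$ there are $\nu_{\mathbb C}=3$ complex solutions. For $\theta>1/2$ exactly $\nu_{\mathbb R}=1$ of them is real.

For $\theta=1/4$ the solutions are $\sigma=0,\pm1$. Inner GMRES(2) returns a multiple of $\lambda-60/11$ in the first cycle, which corresponds to $\sigma=-5/11$. After that choice, no second polynomial solves the system in two cycles.

*Example* 6.2. Let $A\in\mathbb R^{3\times3}$ be given by $Ae_1=e_2$, $Ae_2=e_3$, and $Ae_3=e_1-e_2$, and let $r_0=e_1$. Then $A^{-1}r_0=(I+A^2)r_0$.

Take $(m_1,m_2)=(2,1)$, which violates (3.1). The vector $Az_1$ is already orthogonal to $r_0$, so $\mathcal R(Z_2)$ consists of the vectors $\varphi_1(A)(u_1I+u_2A)r_0$. Since $1+\lambda^2$ has no real linear factor, no real inner polynomials solve the system in two cycles. The complex choices $\varphi_1=\lambda\pm\mathrm i$ do solve it. By Theorem 3.3, so do real polynomials if the lengths are taken in the order $(1,2)$.

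## 7. Conclusion.

For constant inner length, the $k$-dimensional search spaces of flexible inner-outer methods cover the Krylov subspace of dimension $mk$. In exact arithmetic, the form of these methods therefore costs nothing relative to full GMRES at a prescribed cycle. For variable lengths the same holds over $\mathbb C$, and it holds over $\mathbb R$ exactly under condition (3.1).

What cannot be avoided is the cost of choosing each polynomial before the later products are known. For general matrices and $m,k\ge2$, a causal inner solver can be guaranteed to match $m+k-1$ steps of full GMRES on all admissible systems. On a compact set of them it can match slightly more than half of the $mk$ steps, up to any given positive error. Neither number can be increased.

We do not know whether the negative results of section 5 remain true for Hermitian positive definite matrices, for which the inner product (5.2) is in general not available. We have also not studied the sensitivity of the polynomials of Theorem 3.3 to rounding errors.
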